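# A Reweighted LP-ADMM with a Condition-Free Linear Rate for Wasserstein Distributionally Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Huang and So solve Wasserstein distributionally robust logistic regression (DRLR) with a linearized proximal ADMM (LP-ADMM), each iteration of which solves a least-squares problem over a norm ball. They prove an ergodic $O(1/K)$ rate and ask whether a linear rate can be achieved. We obtain one by reweighting the samples in the least-squares problem. For $N$ samples, $n$ features and any norm, the last iterate converges linearly with ratio $1-\Omega\big(1/(\sqrt n\log^{3/2}N)\big)$. The ratio involves no error-bound modulus, condition number or curvature constant, and it depends only polylogarithmically on the sample size. The iterates are exactly those of LP-ADMM with diagonal penalties on an epigraph splitting. The same rate holds for the full DRLR problem, with no outer line search. We also show that the original method, with constant or geometrically increasing scalar penalties, has no such guarantee.

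## 1 Introduction

Distributionally robust learning minimizes the worst expected loss over distributions near the empirical one. For logistic regression and a Wasserstein ball of radius $\epsilon$, Shafieezadeh-Abadeh, Mohajerin Esfahani and Kuhn [2] reduced this task to the convex program

$$
\min_{\|\beta\|_*\le\lambda}\ \lambda\epsilon+\frac1N\sum_{i=1}^N\Big(h(z_i^T\beta)+\max\{z_i^T\beta-\lambda\kappa,0\}\Big). \tag{1.1}
$$

Here $h(u)=\log(1+\exp(-u))$, the signed feature vectors $z_i\in\mathbb R^n$ are the rows of a matrix $Z$, and $\kappa>0$ is the cost of flipping a label. The norm $\|\cdot\|_*$ is dual to the transport norm $\|\cdot\|$.

Li, Huang and So [1] search over $\lambda$ and call (1.1) with fixed $\lambda$ the $\beta$-subproblem. They write it as $\min\{f(y)+P(y)+g(x):Ax=y\}$, where $\nabla f$ is $L_f$-Lipschitz, and apply LP-ADMM. With one penalty per coordinate, this method reads

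$$
\begin{aligned}
x^{k+1}&\in\arg\min_x\ g(x)+\tfrac12\textstyle\sum_i\rho_i^k\big(a_i^Tx-y_i^k-w_i^k/\rho_i^k\big)^2,\\
y^{k+1}&=\arg\min_y\ P(y)+\langle\nabla f(y^k)+w^k,y\rangle+\tfrac12\textstyle\sum_i\rho_i^k\big(y_i-a_i^Tx^{k+1}\big)^2,\\
w_i^{k+1}&=w_i^k-\rho_i^k\big(a_i^Tx^{k+1}-y_i^{k+1}\big),
\end{aligned}\tag{1.2}
$$

where $a_i^T$ are the rows of $A$. Their main theorem treats a single constant penalty $\rho>(\sqrt3+1)L_f$ and gives an $O(1/K)$ rate for the averaged iterates. They leave open whether this or another method converges linearly on the $\beta$-subproblem.

Several lines of work bear on this question. Accelerated linearized ADMM has rate $O(1/K^2)$ under strong convexity [3], and variance-reduced min-max methods for (1.1) have sublinear rates [4]. Related ADMM variants converge linearly under an error bound, at a rate governed by its instance-dependent modulus [5, 6]. Per-constraint penalties perform well in experiments [7] and have a local superlinear analysis [8].

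Rates free of conditioning are known for other methods. Proximal path-following [9] with the standard barriers needs $O(\sqrt N)$ steps per digit of accuracy, and cutting-plane methods [10] need $O(n)$. The universal barrier [11] gives $O(\sqrt n)$, but evaluating it requires high-dimensional integration. Closest to our work is the $\tilde O(\sqrt n)$ bound of Lee and Sidford [12], which uses Lewis weights. It concerns linear programs, so it covers neither the logistic loss nor a general norm ball.

In this paper, we show that

$$
O\big(\sqrt n\,\log^{3/2}(2N)\,\log(2ND/\delta)\big)
$$

reweighted $x$-updates solve (1.1), or any of its $\beta$-subproblems, to accuracy $\delta$. The number $D$ is an explicit bound on the range of the objective. We average each loss over a short interval and couple the interval widths through a log-determinant potential. The analysis needs only one upper and one lower model of this potential, and no self-concordance estimate.

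Several ingredients come from earlier work. The coupling term is an ellipsoidal form of the Lewis-weight barrier of [12]. The initialization is the fixed-point iteration of Cohen and Peng [13]. Lemma A.2 is a standard determinant inequality from Brascamp–Lieb theory [14]. The weight update resembles natural-gradient Gaussian variational inference [15].

## 2 Preliminaries

We study the more general problem

$$
F^*=\min_x\ F(x),\qquad F(x)=g(x)+\sum_{i=1}^m\phi_i(a_i^Tx). \tag{2.1}
$$

The function $g$ is closed, proper and convex with compact domain. The rows $a_i^T$ of $A$ are nonzero, and $r=\operatorname{rank}A$. All inverses, determinants and traces are taken on the row space of $A$.

**Assumption 2.1.** Each $\phi_i:\mathbb R\to\mathbb R$ is convex and Lipschitz, and has unimodal curvature. That is, $\phi_i'$ is convex to the left of some point (the mode) and concave to its right. A jump at the mode is allowed.

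**Definition 2.2 (Local average).** For $\xi$ uniform on $[-1,1]$ and positive widths $d_i$, let

$$
\bar\phi_i(y,d_i)=\mathbb E\,\phi_i(y+d_i\xi),\qquad J(x,d)=g(x)+\sum_i\bar\phi_i(a_i^Tx,d_i).
$$

The function $J$ is jointly convex. Moreover, $J(x,d)\ge F(x)$, and $J(x,d)\to F(x)$ as $d\to0$.

**Assumption 2.3.** There are $l_i>0$ and $D>0$ such that, for $x\in\operatorname{dom}g$ and $d>0$, all values of $J(x,d)-\sum_il_id_i$ lie in one interval of length $D$.

Problem (1.1) with $\lambda\in[\lambda_1,\lambda_2]$ is a special case. Take $x=(\beta,\lambda)$, and let $g$ be $\lambda\epsilon$ plus the indicator of the constraints. Use the rows $(z_i,0)$ with loss $h/N$ and the rows $(z_i,-\kappa)$ with loss $\max\{\cdot,0\}/N$. Zero rows contribute constants and are absorbed into $g$. Then $m\le2N$, $r\le n+1$, and Assumption 2.1 holds.

Let $R=\lambda_2\max_i\|z_i\|$. Since $0\le h(u)-\max\{-u,0\}\le\log2$ and $\mathbb E\max\{\xi,0\}=1/4$, Assumption 2.3 holds with

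$$
l_i=\frac1{4N},\qquad D=4R+\kappa\lambda_2+\epsilon(\lambda_2-\lambda_1)+\log2. \tag{2.2}
$$

Taking $\lambda_1=\lambda_2$ gives a $\beta$-subproblem. Taking $[\lambda_1,\lambda_2]=[0,\,0.2785/\epsilon]$ gives the full problem. This bound on $\lambda$ is due to [1], and it holds for every norm. Indeed, the derivative of the objective along the ray through an optimal $(\beta,\lambda)$ vanishes, which yields $\lambda\epsilon\le\max_u\{-uh'(u)\}\le0.2785$.

## 3 Algorithmic Framework

Set

$$
p=5\log(10m)>11,\qquad \bar\Delta=\frac1{80000\,p},\qquad \gamma=1+\frac{10^{-5}}{p^{3/2}\sqrt r}.
$$

For $H\succ0$, let $\sigma_i(H)=(a_i^TH^{-1}a_i)^{1/2}$ and $\|v\|_H^2=v^THv$. For $t>0$, define

$$
B(H,d)=\frac1p\sum_i\Big(\frac{\sigma_i(H)}{d_i}\Big)^p+\frac12\log\det H,
$$

$$
\Phi_t(x,H)=\min_{d>0}\{tJ(x,d)+B(H,d)\},\qquad \Delta_t(x,H)=\Phi_t(x,H)-\inf\Phi_t .
$$

The minimization over $d$ splits into $m$ strictly convex scalar problems, which are coercive by Assumption 2.3. The proof of Proposition 4.2(a) shows that $\inf\Phi_t$ is finite.

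Our plan is to keep $\Delta_t$ small while $t$ grows geometrically. The next result bounds the objective gap in terms of $t$ and controls the effect of increasing $t$. All proofs are in the Appendix.

**Proposition 3.1.** Let $x\in\operatorname{dom}g$, $H\succ0$ and $t>0$.

(a) If $\Delta_t(x,H)\le\bar\Delta$, then $F(x)-F^*\le2r/t$.

(b) For every $\eta\in(0,1)$,
$$
\Delta_{\gamma t}(x,H)\le\frac\gamma\eta\,\Delta_t(x,H)+\frac{r(\gamma-1)^2}{1-\eta}.
$$

## 4 Reweighted LP-ADMM and Its Convergence Analysis

The method maintains positive weights $\pi_i$ and the matrix $H(\pi)=\sum_i\pi_ia_ia_i^T$.

**Algorithm 1 (Reweighted LP-ADMM).**

*Initialization.* Choose any $x^0\in\operatorname{dom}g$. Set $t_0=\bar\Delta/(2D)$, $q=p/(p+1)$ and $\pi_i=(t_0l_i)^2$. Apply the simultaneous update
$$
\pi_i\leftarrow(t_0l_i)^q\,\sigma_i(H(\pi))^{q-2}
$$
$\lceil3\log(4rp/\bar\Delta)\rceil$ times, and call the result $\pi^0$.

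*Iteration $k=0,1,\dots$* Write $H_k=H(\pi^k)$, $\sigma_i=\sigma_i(H_k)$ and $y_i=a_i^Tx^k$.

1. For each $i$, compute
$$
d_i=\arg\min_{d>0}\Big\{t_k\bar\phi_i(y_i,d)+\frac1p\Big(\frac{\sigma_i}{d}\Big)^p\Big\},\qquad \omega_i=\Big(\frac{\sigma_i}{d_i}\Big)^p,
$$
$$
s_i^k=\frac{\phi_i(y_i+d_i)-\phi_i(y_i-d_i)}{2d_i},\qquad \rho_i^k=\frac{8p\,\pi_i^k}{t_k}.
$$

2. Solve
$$
x^{k+1}\in\arg\min_x\ g(x)+\frac12\sum_i\rho_i^k\big(a_i^Tx-y_i+s_i^k/\rho_i^k\big)^2.
$$

3. Set
$$
\pi_i^{k+1}=\Big(1-\frac1{2p}\Big)\pi_i^k+\frac{\omega_i}{2p\,\sigma_i^2},\qquad t_{k+1}=\gamma t_k.
$$

Step 2 is the $x$-update of (1.2) with multiplier $-s^k$. The iterates also arise from the complete recursion (1.2), in the following way.

Fix $G$ larger than the Lipschitz constants of all $\phi_i$. Introduce epigraph variables $\tau_i$, and split through $y_i^\pm=\tau_i\pm Ga_i^Tx$. Let $f(y)=\frac12\sum_i(y_i^++y_i^-)$, and let $P$ be the indicator of the constraints

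$$
\phi_i\Big(\frac{y_i^+-y_i^-}{2G}\Big)\le\frac{y_i^++y_i^-}2,\qquad i=1,\dots,m.
$$

This is an exact reformulation of (2.1), with first block $(x,\tau)$.

**Proposition 4.1.** Apply (1.2) to this splitting with penalties
$$
\rho_i^{k,\pm}=\frac{\rho_i^k}{2G(G\pm s_i^k)},
$$
starting from $y_i^{0,\pm}=\tau_i^0\pm Ga_i^Tx^0$ and $w^0=-\frac12\mathbf 1$. For each $K$ and all sufficiently large $\tau^0$, it generates the points $x^1,\dots,x^K$ of Algorithm 1.

In this representation the projection in the $y$-update is inactive, and the losses act through the penalties. The underlying mechanism is therefore that of an interior-point method.

We measure progress with two residuals. The first is $\Gamma_k=-\min Q_k\ge0$, where

$$
\Lambda_k(x)=t_k\big[g(x)-g(x^k)+(s^k)^TA(x-x^k)\big],\qquad Q_k(x)=\Lambda_k(x)+4p\|x-x^k\|_{H_k}^2.
$$

Step 2 minimizes $Q_k$. The second is $E_k=M_k-I$, where

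$$
M_k=\sum_i\omega_iu_iu_i^T,\qquad u_i=H_k^{-1/2}a_i/\sigma_i.
$$

The $u_i$ are unit vectors.

**Proposition 4.2.** Under Assumptions 2.1 and 2.3, let $\Delta^k=\Delta_{t_k}(x^k,H_k)$. Then:

(a) $\Delta^0\le\bar\Delta$.

(b) If $\Delta^k\le\bar\Delta$, then $\Delta_{t_k}(x^{k+1},H_{k+1})\le\Delta^k-\Gamma_k-\|E_k\|_F^2/(12p)$.

(c) If $\Delta^k\le\bar\Delta$, then $\Delta^k\le112p\,\Gamma_k+3\|E_k\|_F^2$.

Propositions 3.1 and 4.2 together yield our main result.

**Theorem 4.3.** Under Assumptions 2.1 and 2.3, Algorithm 1 has the following properties.

(a) For every $K\ge0$, the point $x^K$ is feasible and
$$
F(x^K)-F^*\le3.2\times10^5\,p\,r\,D\,\Big(1+\frac{10^{-5}}{p^{3/2}\sqrt r}\Big)^{-K}.
$$

(b) Consider the DRLR problem (1.1) or any of its $\beta$-subproblems, with any norm and any data. Let $D$ be as in (2.2), and let $0<\delta\le D$. Then the objective gap is at most $\delta$ after
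$$
O\big(\sqrt n\,\log^{3/2}(2N)\,\log(2ND/\delta)\big)
$$
iterations, with an absolute implied constant. Moreover, $Z\beta^K$ converges R-linearly to the unique optimal margin vector $Z\beta^*$.

**Remark 4.4.** As in [1], we count iterations and assume that subproblems are solved exactly. Besides the $x$-update, a DRLR iteration requires $O(Nn^2+n^3)$ arithmetic operations and at most $2N$ scalar minimizations. The original method has overhead $O(Nn)$ once $Z^TZ$ is stored. Our assumptions cover every $\beta$-subproblem, but they exclude the nonseparable $f$ and $P$ allowed in the abstract setting of [1].

## 5 Comparison with Scalar Penalties

The algorithm of [1] uses the splitting $y=Z\beta$ and a scalar penalty that is constant or grows geometrically. It cannot attain a rate like that of Theorem 4.3, even in fixed dimension.

**Proposition 5.1.** For every $K\ge1$, there are a $\beta$-subproblem with $N=3$, $n=2$, $\lambda=\kappa=1$ and $R\le2$, and a starting point, with the following property. For all scalar penalties $2L_f\le\rho_0\le\rho_1\le\cdots$, every convex combination of the iterates $\beta^1,\dots,\beta^K$ of the LP-ADMM of [1] has objective gap at least $10^{-6}K^{-2}$.

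On these instances, Algorithm 1 gets below this gap in $O(\log(2K))$ iterations from any feasible point.

## 6 Conclusion and Future Work

Reweighting the samples replaces the ergodic $O(1/K)$ guarantee of LP-ADMM by a global linear rate for the last iterate. Up to logarithms, the rate depends only on the number of features. Our constants are conservative, and we make no claim about practical running time. It remains open whether the rate survives when the weights are computed by sketching. We also do not know whether diagonal penalties alone can attain it on the splitting $y=Z\beta$.

## Appendix: Technical Proofs

### A.1 Two lemmas

Fix one loss $\phi$, a point $y$ and a width $d>0$. The function $\bar\phi$ is convex and continuously differentiable. Set

$$
s=\partial_y\bar\phi(y,d)=\frac{\phi(y+d)-\phi(y-d)}{2d},\qquad T=d\,\partial_d\bar\phi(y,d).
$$

For $b\in\mathbb R$ and $c>-1$, define the convex, nonnegative remainder

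$$
\mathcal R(b,c)=\bar\phi\big(y+db,\,d(1+c)\big)-\bar\phi(y,d)-s\,db-Tc.
$$

**Lemma A.1.**

(a) If $|c|\le|b|\le1/4$, then $\mathcal R(b,c)\ge\frac T2(|b|-|c|)^2$.

(b) If $|b|\le1/40$, then $\mathcal R(b,c)\le5Tb^2$ for at least one $c\in\{b,-b\}$.

*Proof.* Let the measure $\mu$ be the second derivative of $u\mapsto\phi(y+du)$. On any bounded interval, this function is an affine function plus a $\mu$-mixture of hinges $(u-z)_+$. Affine functions contribute nothing to $T$ or $\mathcal R$.

For $\alpha\in[0,1]$, let $I_\alpha=(\alpha b-1-\alpha c,\ \alpha b+1+\alpha c)$. The average of $(u-z)_+$ over $I_\alpha$ is continuously differentiable in $\alpha$. When $z\in I_\alpha$, it equals

$$
\frac{(1-z+\alpha(b+c))^2}{4(1+\alpha c)},
$$

and its second derivative is $(b+zc)^2/(2(1+\alpha c)^3)$. Otherwise it is affine in $\alpha$. Differentiation at $\alpha=0$ and Taylor's formula give

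$$
T=\frac14\int_{(-1,1)}(1-z^2)\,\mu(dz),\qquad
\mathcal R(b,c)=\int_0^1\frac{1-\alpha}{2(1+\alpha c)^3}\int_{I_\alpha}(b+zc)^2\mu(dz)\,d\alpha.
$$

(a) A point $z\in(-1,1)$ belongs to $I_\alpha$ for all $\alpha\le1-|z|$, and $\int_0^{1-|z|}(1-\alpha)\,d\alpha=(1-z^2)/2$. Now use $|b+zc|\ge|b|-|c|$ and $(1+\alpha c)^3\le(5/4)^3<2$.

(b) By reflection, assume that the mode of $\mu$ is nonnegative. Take $c=-b$. Then $I_\alpha\subseteq(-1.05,1)$ and $(b+zc)^2=b^2(1-z)^2$. We claim that

$$
\int_{(-1.05,1)}(1-z)^2\mu(dz)\le4\int_{(-1,1)}(1-z^2)\,\mu(dz)=16T.
$$

On $[0,1)$ we have $(1-z)^2\le1-z^2$. On $(-1.05,0)$, the measure $\mu$ has a nondecreasing density. It is therefore a mixture of Lebesgue measures on intervals $(-a,0)$ with $a\le1.05$. For such an interval, the ratio of $\int(1-z)^2$ to $\int(1-z^2)_+$ is

$$
\frac{1+a+a^2/3}{1-a^2/3}\le3.5\quad(a\le1),\qquad \frac{(1+a)^3-1}2<4\quad(1<a\le1.05).
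$$

This proves the claim. Hence $\mathcal R(b,-b)\le16Tb^2/(4\cdot0.975^3)\le5Tb^2$. ∎

**Lemma A.2.** Let $H,H'\succ0$, and let $\omega_i>0$ be arbitrary. Put $\sigma_i=\sigma_i(H)$, $\sigma_i'=\sigma_i(H')$, $u_i=H^{-1/2}a_i/\sigma_i$, $M=\sum_i\omega_iu_iu_i^T$ and $\chi_i=u_i^TM^{-1}u_i$. Then $\sum_i\omega_i\chi_i=r$, and

$$
\frac12\log\frac{\det H'}{\det H}\ge\frac12\log\det M+\sum_i\omega_i\chi_i\Big(\frac12\log\chi_i-\log\frac{\sigma_i'}{\sigma_i}\Big).
$$

In particular, if $M=I$, then $\sum_i\omega_i=r$ and

$$
\frac12\log\frac{\det H'}{\det H}\ge-\sum_i\omega_i\log\frac{\sigma_i'}{\sigma_i}. \tag{A.1}
$$

*Proof.* The unit vectors $\tilde u_i=M^{-1/2}u_i/\sqrt{\chi_i}$ satisfy $\sum_i\omega_i\chi_i\tilde u_i\tilde u_i^T=I$. Taking traces gives the first claim.

Let $S=M^{1/2}H^{1/2}(H')^{-1}H^{1/2}M^{1/2}$. By concavity of the logarithm,

$$
\log\det S=\sum_i\omega_i\chi_i\,\tilde u_i^T(\log S)\tilde u_i\le\sum_i\omega_i\chi_i\log(\tilde u_i^TS\tilde u_i).
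$$

Since $\tilde u_i^TS\tilde u_i=(\sigma_i'/\sigma_i)^2/\chi_i$, the inequality follows. ∎

### A.2 Proof of Proposition 3.1

Let $V(d)=\min_HB(H,d)$. The minimum is attained, because $B$ tends to $+\infty$ as $H^{-1}$ becomes singular or unbounded. At a minimizer, stationarity says that $M=I$ for the weights $\omega_i=(\sigma_i/d_i)^p$.

For any $(H',d')$, the inequality $\exp(z)\ge1+z$ gives

$$
\frac1p\Big(\frac{\sigma_i'}{d_i'}\Big)^p\ge\frac{\omega_i}p+\omega_i\log\frac{\sigma_i'}{\sigma_i}-\omega_i\log\frac{d_i'}{d_i}.
$$

Summing over $i$ and adding (A.1) shows that $V(d')\ge V(d)-\sum_i\omega_i\log(d_i'/d_i)$. By the weighted arithmetic-geometric mean inequality,

$$
\exp(-V(d')/r)\le\exp(-V(d)/r)\sum_i\frac{\omega_i}r\,\frac{d_i'}{d_i}.
$$

Thus $\exp(-V/r)$ has a touching linear majorant at every point, so it is concave.

Now let $d$ attain $\Phi_t(x,H)$, and write $J,B,\Delta$ for the corresponding values. Let $J',B'$ be the values at any other triple $(x',H',d')$ with $x'\in\operatorname{dom}g$. Put $z=(B-B')/r$. Concavity gives

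$$
V((1-\eta)d+\eta d')\le B-r\log(1-\eta+\eta\exp z).
$$

Since $J$ is convex and $\inf\Phi_t=tJ+B-\Delta$, we obtain

$$
\eta\,t(J-J')\le\Delta-r\log(1-\eta+\eta\exp z). \tag{A.2}
$$

(a) With $\eta=1/2$, this gives $t(J-J')\le2\Delta+2r\log2\le2r$. Take $x'$ optimal, let $d'\to0$, and use $F(x)\le J$.

(b) Let $\eta'=\eta/\gamma$. Maximizing over $z$ and then using $\log u\le u-1$ gives

$$
\eta'z-\log(1-\eta+\eta\exp z)\le\eta'\log\frac{\eta'}\eta+(1-\eta')\log\frac{1-\eta'}{1-\eta}\le\frac{(\eta-\eta')^2}{\eta(1-\eta)}.
$$

Together with (A.2), this implies

$$
\gamma t(J-J')+B-B'\le\frac\gamma\eta\Delta+\frac{r(\gamma-1)^2}{\gamma(1-\eta)}.
$$

Finally, use $\Phi_{\gamma t}(x,H)\le\gamma tJ+B$ and take the supremum over $(x',H',d')$. ∎

### A.3 Proof of Proposition 4.1

Suppose that $y_i^{k,\pm}=\tau_i^k\pm Ga_i^Tx^k$ and $w^k=-\frac12\mathbf 1$. Put $\alpha_i=\tau_i-\tau_i^k$ and $v_i=a_i^T(x-x^k)$. Up to a constant, the first update in (1.2) minimizes

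$$
g(x)+\sum_i\Big[\alpha_i+\frac{\rho_i^{k,+}}2(\alpha_i+Gv_i)^2+\frac{\rho_i^{k,-}}2(\alpha_i-Gv_i)^2\Big].
$$

The optimal $\alpha_i$ is $s_i^kv_i-(G^2-(s_i^k)^2)/\rho_i^k$. Substituting it leaves

$$
g(x)+\sum_i\big(s_i^kv_i+\tfrac12\rho_i^kv_i^2\big)
$$

plus a constant. This is Step 2 of Algorithm 1.

The increments $\alpha_i$ do not depend on $\tau^0$. For sufficiently large $\tau^0$, we therefore have $\tau_i^{k+1}\ge\phi_i(a_i^Tx^{k+1})$ for all $k<K$. Since $\nabla f+w^k=0$, the $y$-update projects a point that is already feasible. The multiplier is then unchanged, and the induction continues. ∎

### A.4 Proof of Proposition 4.2

**Part (a).** Define

$$
\Psi(H)=\min_{d>0}\Big\{t_0\sum_il_id_i+B(H,d)\Big\}=\frac1q\sum_i\big(t_0l_i\sigma_i(H)\big)^q+\frac12\log\det H.
$$

By Assumption 2.3, the values of $\Phi_{t_0}-\Psi$ lie in an interval of length $t_0D=\bar\Delta/2$.

The initialization iterates the map

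$$
\mathcal T(H)=\sum_i(t_0l_i)^q\sigma_i(H)^{q-2}a_ia_i^T.
$$

This map preserves the semidefinite order and is homogeneous of degree $1-q/2\le2/3$. It is therefore a $2/3$-contraction in the complete Thompson metric

$$
\operatorname{dist}(H,H')=\min\{\alpha\ge0:\exp(-\alpha)H\preceq H'\preceq\exp(\alpha)H\}.
$$

Let $H^*$ be its fixed point. At $H^*$, the weights $\omega_i=(t_0l_i\sigma_i)^q$ give $M=I$. Combining (A.1) with

$$
\frac1q(t_0l_i\sigma_i')^q\ge\frac{\omega_i}q+\omega_i\log\frac{\sigma_i'}{\sigma_i}
$$

shows that $H^*$ minimizes $\Psi$. The same argument with any $t$ in place of $t_0$ shows that $\inf\Phi_t$ is finite.

At the starting matrix $H=\sum_i(t_0l_i)^2a_ia_i^T$, we have $t_0l_i\sigma_i\le1$. Hence $H\preceq\mathcal T(H)\preceq mH$. After $j$ steps, the distance to $H^*$ is at most $3(2/3)^j\log m$. The prescribed number of steps therefore gives $\alpha:=\operatorname{dist}(H_0,H^*)\le\bar\Delta/(4r)$. Consequently,

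$$
\Psi(H_0)-\Psi(H^*)\le\frac rq\big(\exp(q\alpha/2)-1\big)+\frac{r\alpha}2\le2r\alpha\le\frac{\bar\Delta}2.
$$

This proves (a).

**Notation for (b) and (c).** We drop the index $k$ and mark the next iterate by $+$. Let $T_i$ and $\mathcal R_i$ be the quantities of Lemma A.1 at $(a_i^Tx,d_i)$. Optimality of $d_i$ means that

$$
tT_i=\omega_i.
$$

For another triple $(x',H',d')$ with $x'\in\operatorname{dom}g$, put

$$
b_i=\frac{a_i^T(x'-x)}{d_i},\qquad c_i=\frac{d_i'}{d_i}-1,\qquad \zeta_i=\log\frac{\sigma_i'}{\sigma_i}-\log(1+c_i).
$$

Then we have the identity

$$
\begin{aligned}
&tJ(x',d')+B(H',d')-\Phi_t(x,H)\\
&\quad=\Lambda(x')+\sum_i\Big[t\mathcal R_i(b_i,c_i)+\omega_ic_i+\frac{\omega_i}p\big(\exp(p\zeta_i)-1\big)\Big]+\frac12\log\frac{\det H'}{\det H}.
\end{aligned}\tag{A.3}
$$

**Part (b).**

*Step 1: An upper model.* Suppose that $|b_i|\le1/(4p)$ for all $i$. Let $Y$ be symmetric with $\|Y\|_{\rm op}\le1/p$, and set $H'=H^{1/2}(I-Y)^{-1}H^{1/2}$. Then $(\sigma_i'/\sigma_i)^2=1-Y_i$, where $Y_i=u_i^TYu_i$.

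Choose $c_i=\pm b_i$ as in Lemma A.1(b). We have $\zeta_i\le-Y_i/2-\log(1+c_i)$, and the right-hand side has absolute value at most $1/p$. Using $\exp(z)-1\le z+z^2$ for $|z|\le1$, we get

$$
\frac{\exp(p\zeta_i)-1}p\le-\frac{Y_i}2-\log(1+c_i)+\frac p2Y_i^2+2.2\,p\,b_i^2.
$$

We also have $c_i-\log(1+c_i)\le b_i^2$, $t\mathcal R_i\le5\omega_ib_i^2$ and $6+2.2p\le3p$. For the matrix terms,

$$
\sum_i\omega_iY_i=\operatorname{tr}(MY),\qquad \sum_i\omega_iY_i^2\le\operatorname{tr}(MY^2),\qquad -\log\det(I-Y)\le\operatorname{tr}(Y+Y^2).
$$

Substituting these bounds into (A.3) yields

$$
\Phi_t(x',H')-\Phi_t(x,H)\le\Lambda(x')+3p\sum_i\omega_ib_i^2-\frac12\operatorname{tr}(EY)+\frac12\operatorname{tr}\big((pM+I)Y^2\big). \tag{A.4}
$$

*Step 2: Comparison of norms.* Let $\nu>-1$ be an eigenvalue of $E$, with unit eigenvector $u$. Apply (A.4) with $x'=x$ and $Y=\frac{\nu}{2p(2+\nu)}uu^T$. This gives

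$$
\frac{\nu^2}{8p(2+\nu)}\le\Delta\le\bar\Delta.
$$

Hence $\|E\|_{\rm op}\le0.1$, and in particular $\omega_i\le u_i^TMu_i\le1.1$.

For any $v=x'-x$, we have $b_i=\omega_i^{1/p}u_i^TH^{1/2}v$. The indices with $\omega_i\le1/(10m)$ contribute at most $0.1I$ to $M$. The remaining indices therefore contribute at least $0.8I$, and they satisfy $\omega_i^{2/p}\ge\exp(-0.4)>0.67$. It follows that

$$
|b_i|\le\tfrac54\|v\|_H,\qquad \tfrac12\|v\|_H^2\le\sum_i\omega_ib_i^2\le\tfrac43\|v\|_H^2. \tag{A.5}
$$

Thus (A.4) applies whenever $\|x'-x\|_H\le1/(5p)$, and its first two terms are then at most $Q(x')$.

*Step 3: The $x$-update is short.* Since $Q(x)=0$ and $x^+$ minimizes $Q$, we have $\Gamma\ge4p\|x^+-x\|_H^2$.

Suppose that $\|x^+-x\|_H>1/(5p)$. By convexity, the point $x'$ on the segment $[x,x^+]$ with $\|x'-x\|_H=1/(5p)$ satisfies $Q(x')<-4/(25p)$. Then (A.4) with $Y=0$ contradicts $\Delta\le\bar\Delta$. Hence (A.4) applies to $x'=x^+$, and its first two terms are at most $-\Gamma$.

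*Step 4: The weight update.* We have $H^+=H^{1/2}(I+E/(2p))H^{1/2}$. This corresponds to $Y=E(2pI+E)^{-1}$, which commutes with $E$ and satisfies $\|Y\|_{\rm op}\le1/p$.

An eigenvalue $\nu$ of $E$ gives the eigenvalue $\alpha\nu/(2p)$ of $Y$, for some $\alpha\in[0.995,1.005]$. Since $(1.1p+1)/2\le0.6p$, its contribution to the trace terms in (A.4) is at most

$$
\frac{\nu^2}p\Big(-\frac\alpha4+0.15\alpha^2\Big)\le-\frac{\nu^2}{12p}.
$$

Summing over the eigenvalues proves (b). In particular, $\Gamma\le\Delta\le\bar\Delta$.

**Part (c).**

*Step 1: A global lower model.* Let $(x',H',d')$ be arbitrary, and put $\psi(c)=c-\log(1+c)$. By Lemma A.2, the right-hand side of (A.3) is at least

$$
\Lambda(x')+\sum_i\Big[t\mathcal R_i+\omega_i\big(c_i-\chi_i\log(1+c_i)\big)+\frac{\omega_i}p\big(\exp(p\zeta_i)-1-\chi_ip\zeta_i\big)\Big]+C,
$$

where $C=\frac12\log\det M+\frac12\sum_i\omega_i\chi_i\log\chi_i$.

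Since $\chi\log\chi\ge\chi-1$, $\sum_i\omega_i=\operatorname{tr}M$ and $\|E\|_{\rm op}\le0.1$,

$$
C\ge\tfrac12(\log\det M+r-\operatorname{tr}M)\ge-\tfrac12\|E\|_F^2.
$$

For $\chi>0$ and all $z$, minimization over $z$ shows that $\exp(z)-1-\chi z\ge-(\chi-1)^2$. The last term in each bracket is therefore at least $-\omega_i(\chi_i-1)^2/p$.

Because $\chi_i\ge1/1.1$, the same inequality applies with $2\chi_i-1$ in place of $\chi$ and $z=\log(1+c_i)$. It gives

$$
c_i-\chi_i\log(1+c_i)\ge\tfrac12\psi(c_i)-2(\chi_i-1)^2.
$$

Moreover,

$$
\sum_i\omega_i(\chi_i-1)^2\le\operatorname{tr}\big(M(M^{-1}-I)^2\big)\le\|E\|_F^2/0.9.
$$

As $\frac12+(2+1/p)/0.9<3$, we conclude that

$$
tJ(x',d')+B(H',d')-\Phi_t(x,H)\ge\Xi(x',c)-3\|E\|_F^2, \tag{A.6}
$$

where

$$
\Xi(x',c)=\Lambda(x')+\sum_i\Big[t\mathcal R_i(b_i,c_i)+\frac{\omega_i}2\psi(c_i)\Big].
$$

The function $\Xi$ is jointly convex, and $\Xi(x,0)=0$.

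*Step 2: Growth of the lower model.* Suppose that $\|x'-x\|_H\le1/5$. Then $|b_i|\le1/4$ by (A.5). Recall that

$$
\psi(c)\ge\psi(|c|)\ge\frac{c^2}{2(1+|c|)}.
$$

If $|c_i|\le|b_i|$, Lemma A.1(a) bounds the $i$th bracket of $\Xi$ from below by

$$
\omega_i\Big[\tfrac12(|b_i|-|c_i|)^2+\tfrac15c_i^2\Big]\ge\tfrac17\omega_ib_i^2.
$$

If $|c_i|>|b_i|$, the bracket is at least $\frac12\omega_i\psi(|b_i|)\ge\frac15\omega_ib_i^2$. Hence, by (A.5),

$$
\Xi(x',c)\ge\Lambda(x')+\tfrac1{14}\|x'-x\|_H^2.
$$

Let $\theta=1/(112p)$. Evaluating $Q$ at $x+\theta(x'-x)$ and using convexity of $\Lambda$ gives

$$
-\Gamma\le\theta\Lambda(x')+4p\theta^2\|x'-x\|_H^2.
$$

Combining the last two displays,

$$
\Xi(x',c)\ge-112p\,\Gamma+\tfrac1{28}\|x'-x\|_H^2.
$$

When $\|x'-x\|_H=1/5$, the right-hand side is at least $\frac1{700}-\frac{112}{80000}>0$. Convexity and $\Xi(x,0)=0$ then imply that $\Xi>0$ whenever $\|x'-x\|_H>1/5$. Thus $\Xi\ge-112p\,\Gamma$ everywhere. Taking the infimum in (A.6) proves (c). ∎

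### A.5 Proof of Theorem 4.3

(a) We show by induction that $\Delta^k\le\bar\Delta$. The case $k=0$ is Proposition 4.2(a).

Suppose that $\Delta^k\le\bar\Delta$, and let $\theta=1/(112p)$. Since $3\theta\le1/(12p)$, Proposition 4.2(b) and (c) give

$$
\Delta_{t_k}(x^{k+1},H_{k+1})\le(1-\theta)\bar\Delta.
$$

Apply Proposition 3.1(b) with $\eta=1-\theta/2$. Because $\gamma\le1+\theta/4$,

$$
\Delta^{k+1}\le\Big(1-\frac\theta4\Big)\bar\Delta+\frac{2r(\gamma-1)^2}\theta.
$$

The last term equals $2.24\times10^{-8}p^{-2}$, whereas $\theta\bar\Delta/4>2.7\times10^{-8}p^{-2}$. This completes the induction. Proposition 3.1(a) now gives

$$
F(x^K)-F^*\le\frac{2r}{t_K}=\frac{4rD}{\bar\Delta}\,\gamma^{-K},
$$

which is the stated bound.

(b) The iteration count follows from (a), since $m\le2N$ and $r\le\min\{n+1,2N\}$.

Feasible margins lie in $[-R,R]$, where $h''\ge h''(R)>0$. Every minimizer therefore satisfies

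$$
\frac{h''(R)}{2N}\|Z\beta-Z\beta^*\|_2^2\le F(x)-F^*
$$

for all feasible $x=(\beta,\lambda)$. This shows that $Z\beta^*$ is unique, and (a) gives R-linear convergence of $Z\beta^K$. ∎

### A.6 Proof of Proposition 5.1

*The instance.* Let $\vartheta=1/(12K)$. Take the $\ell_\infty$ ball, and let $Z$ have rows $(\vartheta,1)$, $(1,0)$ and $(-1,0)$.

Scale the objective, multipliers and penalties by $3$, and move the linear part of the hinge into $P$. These changes do not affect the primal iterates. We then have $f(y)=\sum_ih(y_i)$ and $P(y)=\sum_i(y_i-1)_+$.

The function $h(u)+(u-1)_+$ is minimized at $u=1$. Hence $\beta=(0,1)$ is optimal, and every feasible $\beta$ has unscaled objective gap at least

$$
\tfrac23\log\cosh(\beta_1/2)\ge\beta_1^2/18. \tag{A.7}
$$

The minimizer of $f(Z\beta)$ over the ball is $\beta^\circ=(b,1)$, where $b\in(0,1)$ solves

$$
\tanh(b/2)=\frac{\vartheta}{1+\exp(1+\vartheta b)}.
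$$

In particular, $b\ge\vartheta/5$. Put $\alpha=\vartheta b$. Start from

$$
y^0=Z\beta^\circ=(1+\alpha,\,b,\,-b),\qquad w^0=-\nabla f(y^0).
$$

Then $Z^Tw^0\in\partial g(\beta^\circ)$.

*The iterates move slowly.* Write $\dot y=y^{k+1}-y^k$, $\dot w=w^{k+1}-w^k$ and $\rho=\rho_k$. The updates give

$$
Z^T(w^{k+1}-\rho\dot y)\in\partial g(\beta^{k+1}),\qquad Z\beta^{k+1}=y^{k+1}-\dot w/\rho,
$$

$$
\zeta^{k+1}:=-w^{k+1}-\nabla f(y^k)\in\partial P(y^{k+1}).
$$

For $j\in\{k,k+1\}$, let $W_j=\|y^j-y^0\|_2^2+\|w^j-w^0\|_2^2/\rho^2$. Then

$$
W_{k+1}-W_k+\|\dot y-\dot w/\rho\|_2^2\le\frac2\rho\langle w^{k+1}-w^0,\,y^{k+1}-y^0\rangle\le\frac{L_f}{2\rho}\|\dot y\|_2^2+\frac{2\alpha\zeta_1^{k+1}}\rho.
$$

The first inequality is monotonicity of $\partial g$. The second uses cocoercivity of $\nabla f$ and the fact that $\zeta_i^{k+1}\ge0$ can be nonzero only when $y_i^{k+1}\ge1$.

For $k\ge1$, monotonicity of $\partial P$ gives $\|\dot y+(\zeta^{k+1}-\zeta^k)/\rho\|_2\ge\|\dot y\|_2$. Since $\rho\ge2L_f$, it follows, as in [1], that

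$$
\|\dot y-\dot w/\rho\|_2^2\ge\tfrac12\|\dot y\|_2^2-\tfrac14\|y^k-y^{k-1}\|_2^2.
$$

Set $U_0=0$, and for $k\ge1$ define $U_k\ge0$ by

$$
U_k^2=\|y^k-y^0\|_2^2+\frac{\|w^k-w^0\|_2^2}{\rho_{k-1}^2}+\tfrac14\|y^k-y^{k-1}\|_2^2.
$$

The penalties are nondecreasing, and $\|\zeta^{k+1}\|_2/\rho_k\le U_{k+1}+U_k$. The preceding inequalities therefore give $U_{k+1}^2\le U_k^2+2\alpha(U_{k+1}+U_k)$. That is, $U_{k+1}\le U_k+2\alpha$ for $k\ge1$.

The first step has $\beta^1=\beta^\circ$ and $y^1=\operatorname{prox}_{P/\rho_0}(y^0)$, so $U_1\le\frac32\alpha$. Thus $U_k\le2k\alpha$ for all $k$. For $1\le k\le K$,

$$
|\beta_1^k-b|\le\|Z\beta^k-y^0\|_2\le2U_k+U_{k-1}\le6K\alpha=b/2.
$$

Every convex combination of these iterates consequently has $\beta_1\ge b/2\ge1/(120K)$. By (A.7), its objective gap exceeds $10^{-6}K^{-2}$. ∎
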